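# On the optimal recovery of a piecewise analytic regression function from second-order product moments

Claude

*Autonomous unpublished manuscript*

**Keywords:** Product moments; Optimal recovery; Conditional variance; Rational approximation

**Abstract.** In this paper we ask how much the moments $E(Y^2X^j)$, normally used for the conditional variance, reveal about the regression function itself. The data are the exact moments $E(Y^kX^j)$, $k\le 2$, $j\le\alpha$, with $X\in[0,1]$. The $L_2$-error is maximized over all distributions that agree with the data. Its exact order is found when the true regression function is analytic apart from finitely many interior jumps or power singularities, the conditional variance is constant, and the density of $X$ is positive, bounded, and bounded away from zero near the singularities. For a noise-free response with a jump, the order is $\alpha^{-1}$ if the density of $X$ is unknown and $\alpha^{-3/2}$ if it is known. Rational approximants that use no information about the singularities attain these orders. One formula, sharp up to constants, describes how they deteriorate with noise and with uncertainty about the density.

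## 1. Introduction

Consider a response $Y$ and a predictor $X\in[0,1]$ whose joint distribution is accessible only through the product moments

$$m(k,j)=E(Y^kX^j),\qquad k=0,1,2,\quad j=0,\dots,\alpha .$$

Mnatsakanov and Garai [1] recover $r(x)=E(Y\mid X=x)$ from the rows $k=0,1$ of this array, and use the row $k=2$ for $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$. They treat a known and an unknown distribution of $X$ separately. Two questions arise. Does the row $k=2$ carry information about $r$? Does knowing the distribution of $X$ change the attainable rate?

Both answers are positive. Suppose $r$ is piecewise analytic, its strongest interior singularity has order $\gamma\ge0$ ($\gamma=0$ for a jump), $\sigma(x)\equiv\sigma\le 1$, and the density of $X$ is known up to a relative error $\theta\le1$. Under conditions (A1)–(A3) of Section 3, the smallest $L_2$-error that the data guarantee has, for large $\alpha$, the exact order

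$$\sigma+(\alpha L\Lambda)^{-\gamma-1/2},\qquad L=\min\Big\{\alpha,\log\frac e\sigma\Big\},\quad \Lambda=\min\Big\{L,\log\frac e\theta\Big\}.\tag{1}$$

Polynomials of degree $\alpha$ resolve an interior singularity on the scale $\alpha^{-1}$. By (1), when $Y=r(X)$ the three rows resolve it on the scale $\alpha^{-2}$, and on the scale $\alpha^{-3}$ if the density is known. Smoothness is assumed only of the distribution that generated the data. The competing regression functions are arbitrary, so the accuracy is certified by the moments themselves.

Three groups of earlier methods are closest to this work.

The first is linear in the row $k=1$. It includes the constructions of [1] and polynomial least squares [2,3]. For a step function and uniform $X$, the approximant $r_{\alpha,1}$ of [1] has error of order $\alpha^{-1/4}$, and least squares has error of order $\alpha^{-1/2}$ (Example 1).

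The second uses prior structure. Batenkov [4] reconstructs piecewise smooth functions from Fourier data with optimal accuracy, given the number of jumps and bounds on the smooth pieces. Such rates can be faster than (1), but they apply only within the assumed class.

The third uses moments that are nonlinear in $Y$. Marx et al. [5] use all moments of total degree at most $2d$ of the measure on the graph, and obtain the $L_1$-rate $O(d^{-1/4})$ for univariate functions of bounded variation. In [6] the higher rows are recovered asymptotically from the first two, and in [7] a function is approximated from samples by the minimizer in $y$ of a polynomial $Q(x,y)$. Our approximant has this last form with $Q$ quadratic in $y$, and Theorem 1(i) rests on the same idea as [7, Lemma 3.5]. The residual $Ar-B$ used below is familiar from Frobenius–Padé approximation [8]. To our knowledge, the exponents in (1) and the gap between known and unknown density are new.

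Section 2 expresses the optimal error as the value of a convex problem, by a duality argument of the classical type [9]. Section 3 proves (1). The upper bound is built from Mittag-Leffler functions of order $1/3$. The lower bound uses a variant of the $\cos\pi\lambda$ inequality of Hellsten, Kjellberg and Norstad [10].

## 2. Best approximation of $r(x)$

### 2.1. Three models

Throughout, $EY^2<\infty$ and $X$ has a density $f$ that is positive a.e. on $[0,1]$. A tilde marks quantities belonging to a competing distribution $\tilde P$ on $[0,1]\times\mathbb R$. For $0\le\theta\le1$, let $\mathcal L_\theta$ be the set of $\tilde P$ such that $\tilde EY^2<\infty$ and $X$ has a density with $|\tilde f-f|\le\theta f$. In $\mathcal L_\infty$ every density is allowed.

*Model 1* ($\theta=0$): the distribution of $X$ is known.

*Model 2* ($0<\theta\le1$): it is known approximately.

*Model 3* ($\theta=\infty$): it is unknown.

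Let $\mathcal M_\theta$ consist of the members of $\mathcal L_\theta$ that have the given moments $m(k,j)$. The optimal error is defined by

$$e_\alpha^2(\theta)=\inf_{\hat r}\ \sup_{\tilde P\in\mathcal M_\theta}\int_0^1(\hat r-\tilde r)^2\tilde f\,dx,$$

where $\hat r$ ranges over all measurable functions.

### 2.2. The exact error

Call $Q(x,y)=A(x)y^2-2B(x)y+D(x)$ *admissible* if $A,B,D$ are real polynomials of degree at most $\alpha$ and $A\ge1$ on $[0,1]$. Put $G=B^2/A-D$ and, for $\theta\le1$,

$$J_\theta(Q)=E\frac{(AY-B)^2}{A}+\theta E|G|=EQ(X,Y)+\int_0^1(G+\theta|G|)f\,dx .$$

The last expression shows that $J_\theta$ is convex and can be evaluated from the moments and $f$.

**Theorem 1.** (i) *Let $Q$ be admissible. If $\theta\le1$, then for every $\tilde P\in\mathcal M_\theta$*

$$\int(B/A-\tilde r)^2\tilde f\,dx+\tilde E\tilde\sigma^2(X)\le J_\theta(Q).$$

*If $Q\ge0$ on $[0,1]\times\mathbb R$, the left side is at most $EQ(X,Y)$ for every $\tilde P\in\mathcal M_\infty$.*

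(ii) *If $\theta\le1$ and $Y$ is not a.s. equal to a rational function of $X$, then*

$$e_\alpha^2(\theta)=\sup_{\tilde P\in\mathcal M_\theta}\tilde E\tilde\sigma^2(X)=\min_{Q\ \mathrm{admissible}}J_\theta(Q),$$

*and $\hat r=B/A$ is optimal for every minimizing $Q$.*

**Proof.** (i) The left side equals $\tilde E(Y-B/A)^2$. Since $A\ge1$, it is at most

$$\tilde E(Q+G)=E(Q+G)+\int G(\tilde f-f)\,dx\le J_\theta(Q).$$

If $Q\ge0$, then $G\le0$, and so $\tilde E(Q+G)\le\tilde EQ=EQ$.

(ii) Write $V(\tilde P)=\tilde E\tilde\sigma^2(X)$, and let $V^*$ be its supremum over $\mathcal M_\theta$. Fix $\tilde P\in\mathcal M_\theta$. By Lyapunov's convexity theorem there is a measurable $s(x)=\pm1$ with

$$\int x^js\tilde\sigma\tilde f\,dx=\int x^js\tilde\sigma\tilde r\tilde f\,dx=0,\qquad j\le\alpha .$$

With $X\sim\tilde f$, both noise-free responses $Y=(\tilde r\pm s\tilde\sigma)(X)$ give members of $\mathcal M_\theta$. Any $\hat r$ has squared error at least $V(\tilde P)$ for one of them. Hence $V^*\le e_\alpha^2(\theta)$. In view of (i), it remains to find an admissible $Q$ with $J_\theta(Q)\le V^*$.

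Let $\mathbf m(\tilde P)$ be the vector of moments with $m(0,0)$ deleted. If $\theta=0$, delete the whole row $k=0$. The functional $V(\tilde P)=\inf_g\tilde E(Y-g(X))^2$ is concave, so the set

$$\{(\mathbf m(\tilde P),v):\ \tilde P\in\mathcal L_\theta,\ v\le V(\tilde P)\}$$

is convex. The point $(\mathbf m(P),V^*)$ is not in its interior. Separation gives $\tau\ge0$ and a form $Q$ with coefficients of degree at most $\alpha$, not both zero, such that

$$\tau V(\tilde P)-\tilde EQ\le\tau V^*-EQ,\qquad \tilde P\in\mathcal L_\theta.\tag{2}$$

Here $D(0)=0$, and $D=0$ if $\theta=0$.

Suppose $\tau=0$. Perturbing $Y$ by small multiples of bounded functions of $(X,Y)$ gives $AY=B$ a.s., so $A=B=0$. If $\theta>0$, perturbing $f$ then shows that $D$ is constant. Thus $Q=0$, a contradiction, and we may take $\tau=1$.

Since $\tilde\sigma$ is arbitrary, (2) forces $A\ge1$. Taking $Y=B(X)/A(X)$ in (2) gives $EQ+\int G\tilde f\le V^*$. Let $\mu$ be a median of $G(X)$. Choose $s$ with $|s|\le1$, $\int sf=0$, and $s=\operatorname{sign}(G-\mu)$ wherever $G\neq\mu$. For $\tilde f=(1+\theta s)f$ the last inequality reads $J_\theta(Q+\mu)\le V^*$. $\square$

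**Remark 1.** The optimal squared error for $r$ is therefore the largest mean conditional variance that the data permit. The proof also shows that it does not decrease if only noise-free competitors are allowed.

## 3. Rate of approximation in the presence of singularities

We assume the following, with the convention $t_+^0=1_{\{t>0\}}$.

**(A1)** The function $r$ is analytic at every point of $[0,1]$ outside a finite nonempty set $\mathcal S\subset(0,1)$. Near each $c\in\mathcal S$,

$$r(x)=g(x)+h_+(x)(x-c)_+^{\gamma_c}+h_-(x)(c-x)_+^{\gamma_c},$$

where $\gamma_c\ge0$, the functions $g,h_\pm$ (depending on $c$) are real analytic at $c$, and $h_+(c)\ne e^{-i\pi\gamma_c}h_-(c)$. We put $\gamma=\min_c\gamma_c$.

**(A2)** The density $f$ is bounded, and is bounded away from zero near $\mathcal S$.

**(A3)** $\sigma(x)\equiv\sigma\in[0,1]$.

For an integer $\gamma_c$, the condition on $h_\pm$ says that $r^{(\gamma_c)}$ jumps at $c$. Otherwise it says that $h_+(c)$ and $h_-(c)$ are not both zero. In particular $r$ is not rational, so Theorem 1(ii) applies.

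Define $L,\Lambda$ by (1), with $\log(e/0)=\infty$ and with $\Lambda=1$ when $\theta=\infty$. The constants $C$, $\alpha_0$ and those implied by $\lesssim$ and $\asymp$ may depend on $r$ and $f$, but not on $\alpha,\sigma,\theta$.

### 3.1. Upper bound

We first treat the model singularity $t_+^\gamma$.

**Lemma 1.** *Let $\gamma\ge0$. For each integer $n\ge6$ there are real entire functions $F_0,F_1,F_2$ such that $a(t)=F_2(t)+F_2(-t)$ has nonnegative Taylor coefficients, $a(0)\ge1$, and, with constants depending only on $\gamma$,*

(i) $|F_j(t)|\lesssim4^n\exp\sqrt{|t|/n}$ *for $t\in\mathbb C$;*

(ii) $|a(t)t_+^\gamma-F_1(t)|\lesssim a(t)^{1/2}/(1+|t|)$ *for $t\in\mathbb R$;*

(iii) $t^{j\gamma}|F_j(-t)|+|t^{j\gamma}F_j(t)-F_0(t)|\lesssim5^n(1+t)^{-2}$ *for $t>0$.*

**Proof.** Let $\Pi$ be the monic polynomial whose zeros are those points $j\gamma-k$, $j\in\{0,1,2\}$, $k=1,2,\dots$, that lie in $[-3,\infty)$. With $p=\deg\Pi$, put

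$$\varphi(s)=\frac{\Pi(s)}{\Gamma(3s+9+p)}=\sum_{l=0}^p\frac{c_l}{\Gamma(3s+9+l)},\qquad F_j^*(t)=\sum_{k\ge0}\varphi(k+j\gamma)t^k .$$

Here $c_0=3^{-p}$, and $\varphi(k+2\gamma)>0$ for $k\ge0$.

For $\beta>0$ the Mittag-Leffler function $E_{3,\beta}(t)=\sum_k t^k/\Gamma(3k+\beta)$ satisfies, as $t=w^3\to+\infty$,

$$E_{3,\beta}(t)=\tfrac13w^{1-\beta}e^w+O(1),\qquad E_{3,\beta}(-t)=O(w^{1-\beta}e^{w/2})$$

(see [11, Ch. 4]). Consequently

$$t^{j\gamma}F_j^*(t)=\tfrac13e^w\sum_lc_lw^{-8-l}+O(t^{2\gamma}),\qquad t^{j\gamma}F^*_j(-t)=O(w^{-8}e^{w/2}),$$

and the main term does not depend on $j$. Put $a^*(t)=F_2^*(t)+F_2^*(-t)$. For real $t$ with $|t|=w^3$ large, we get $a^*(t)\asymp|t|^{-2\gamma}w^{-8}e^w$ and $|a^*(t)t_+^\gamma-F_1^*(t)|\lesssim|t|^{-\gamma}w^{-8}e^{w/2}$. Since $a^*\ge a^*(0)>0$, the starred functions satisfy (ii).

We now average over dilations. Let $\xi=UV/n$, where $U\sim\mathrm{Gamma}(n,1)$ and $V\sim\mathrm{Beta}(n,n)$ are independent. Then

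$$\mu(s):=E\xi^s=\frac n2\binom{2n}{n}\frac{n^{-s}\,\Gamma(s+1)}{s+n}\prod_{l=1}^{n-1}\frac{s+l}{s+n+l}$$

is analytic for $\operatorname{Re}s>-n$, and

$$|\mu(s)|\le4^nn^{-\operatorname{Re}s}|\Gamma(s+1)|,\qquad\operatorname{Re}s\ge-3.\tag{3}$$

Moreover $\mu(-2)\lesssim1$, and so $\mu(2\gamma)\gtrsim1$ by Jensen's inequality. Define

$$F_j(t)=E\big[\xi^{j\gamma}F_j^*(\xi t)\big]=\sum_{k\ge0}\varphi(k+j\gamma)\mu(k+j\gamma)t^k .$$

Then $a$ has nonnegative coefficients and $a(0)\gtrsim1$. Multiplying all $F_j$ by one constant makes $a(0)\ge1$.

(i) For $s\ge0$ we have $|\varphi(s)|\lesssim1/\Gamma(3s+1)$ and $\Gamma(3s+1)\ge\Gamma(s+1)\Gamma(2s+1)$. By (3), the $k$th coefficient of $F_j$ is $O(4^nn^{-k}/(2k)!)$.

(ii) The starred estimate and the Cauchy–Schwarz inequality give

$$|a(t)t_+^\gamma-F_1(t)|\lesssim E\frac{\xi^\gamma a^*(\xi t)^{1/2}}{1+\xi|t|}\lesssim a(t)^{1/2}\big[E(1+\xi|t|)^{-2}\big]^{1/2}\lesssim\frac{a(t)^{1/2}}{1+|t|}.$$

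(iii) By (i) we may assume $t\ge1$. Choose $x_0\in(2,3)$ with $-x_0\notin j\gamma+\mathbb Z$ for $j=0,1,2$. Let

$$\mathcal K(s)=\frac{\pi}{\sin\pi(s-j\gamma)}\qquad\text{or}\qquad \mathcal K(s)=\pi\cot\pi(s-j\gamma)-\pi\cot\pi s .$$

By the choice of $\Pi$, the residues of $\varphi(s)\mu(s)t^s\mathcal K(s)$ in $\operatorname{Re}s>-x_0$ sum to $t^{j\gamma}F_j(-t)$ in the first case and to $t^{j\gamma}F_j(t)-F_0(t)$ in the second.

At a fixed distance from its poles, $|\mathcal K(s)|\lesssim e^{-\pi|\operatorname{Im}s|}$. For large $|s|$ with $\operatorname{Re}s\ge-3$, Stirling's formula gives

$$|\varphi(s)\Gamma(s+1)|\lesssim|s|^{-8-2\operatorname{Re}s}e^{\pi|\operatorname{Im}s|}.$$

Thus, for fixed $n$ and $t$, the integrand is $O(|s|^{-2})$ on large arcs avoiding the poles. The sum of residues is therefore given by the integral over $\operatorname{Re}s=-x_0$. By (3), that integral is $O(4^nn^3t^{-2})$. $\square$

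**Theorem 2.** *Assume* (A1)–(A3) *and $\alpha\ge\alpha_0$.*

(i) *If $\theta\le1$, there is an admissible $Q$ with $J_\theta(Q)\lesssim\sigma^2+(\alpha L\Lambda)^{-2\gamma-1}$.*

(ii) *There is an admissible $Q\ge0$ with $EQ(X,Y)\lesssim\sigma^2+(\alpha L)^{-2\gamma-1}$.*

**Proof.** Fix an integer $N_0\ge\max(6,2\gamma+1)$ and a small $\epsilon\in(0,1/(30\gamma+15)]$. Put

$$N=N_0+\lfloor\epsilon L\rfloor,\qquad n=N_0+\lfloor\epsilon\Lambda\rfloor,\qquad \ell=36N/\alpha .$$

The choice of $\epsilon$ and $\alpha_0$ makes $\ell$ smaller than any prescribed constant.

*Step 1: two standard tools.* For $b\in[0,1]$ and $0<\tau\le1$ there is a polynomial $\chi$ of degree at most $32N/\tau$ such that, on $[0,1]$,

$$0\le\chi(x)\le2\max(1,|x-b|/\tau)^{-4N},\qquad\chi(x)\ge1\ \text{ if }|x-b|\le\tau/8.\tag{4}$$

Indeed, take an odd $k\in[2/\tau,4/\tau]$ and put $\psi=(\sin k\vartheta/(k\sin\vartheta))^2$, where $\vartheta=\arcsin(x-b)$. This is a polynomial in $x$ of degree $2k-2$. It satisfies $\psi\le\min(1,(k|x-b|)^{-2})$, and $\psi\ge1/2$ when $k|x-b|\le1/2$. Let $\chi=2P\{\mathrm{Bin}(4N,\psi)\ge2N\}$. Then $\chi\le2\min(1,(4\psi)^{2N})$, and $\chi\ge1$ when $\psi\ge1/2$. This gives (4).

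Next, let $\Psi$ be analytic and bounded by $M$ on $|z-b|\le R$, and let $[\Psi]_N$ be its Taylor polynomial at $b$ of degree $N-1$. Cauchy's estimates give, for all real $x$,

$$\big|[\Psi]_N(x)-\Psi(x)1_{\{|x-b|\le R/2\}}\big|\le2M(2|x-b|/R)^N.\tag{5}$$

*Step 2: regular points.* For $c\in\mathcal S$ let $q_c$ be the Taylor polynomial of $g$ at $c$ of degree $\lfloor\gamma\rfloor$. Then $|r-q_c|\lesssim|x-c|^\gamma$ on $[0,1]$.

Let $b\in[0,1]\setminus\mathcal S$, let $c$ be a nearest point of $\mathcal S$, and put $d_b=|b-c|$. By (A1) and compactness there is $K\ge4$, independent of $b$, such that $r-q_c$ extends analytically to $|z-b|\le2d_b/K$ and is $O(d_b^\gamma)$ there. By (5), $p_b=q_c+[r-q_c]_N$ satisfies

$$|r(x)-p_b(x)|\lesssim d_b^\gamma(K|x-b|/d_b)^N,\qquad0\le x\le1 .$$

Let $\mathcal G$ be the set of multiples $b\in[0,1]$ of $\ell/8$ with $d_b\ge2K\ell$. For $b\in\mathcal G$ put $Q_b=(y-p_b)^2$, and take $\chi_b$ from (4) with $\tau=\ell$. Then $\sum_{\mathcal G}\int\chi_b\lesssim1$ and

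$$\sum_{b\in\mathcal G}\int\chi_b(r-p_b)^2\lesssim\ell\sum_{b\in\mathcal G}d_b^{2\gamma}(K\ell/d_b)^{2N}\lesssim4^{-N}\ell^{2\gamma+1}.\tag{6}$$

*Step 3: singular points.* Put $\ell'=(16K+1)\ell$. For $c\in\mathcal S$ take $\chi_c$ from (4) with $\tau=\ell'$. Then $\sum_{\mathcal G\cup\mathcal S}\chi_b\ge1$ on $[0,1]$. Put

$$\delta=\frac{128\,\ell'}{nN^2}\asymp\frac1{\alpha L\Lambda},\qquad t=\frac{x-c}\delta,\qquad u=\max\Big(1,\frac{|x-c|}{\ell'}\Big).$$

Note that $\delta\le\ell'$. With the functions of Lemma 1 for the exponent $\gamma_c$, define

$$\hat Q=\sum_\pm\Big\{F_2(\pm t)(y-g)^2-2\delta^{\gamma_c}h_\pm F_1(\pm t)(y-g)+\delta^{2\gamma_c}h_\pm^2F_0(\pm t)\Big\}.$$

For any form $Q$, write $Z=\frac12\partial_yQ(x,r(x))$. Since $r-g=\delta^{\gamma_c}\sum_\pm h_\pm(\pm t)_+^{\gamma_c}$, Lemma 1(ii) and (iii) give, for real $x\ne c$ near $c$,

$$|\hat Z|\lesssim\frac{\delta^\gamma\min(a(t)^{1/2},5^n)}{1+|t|},\qquad|\hat Q(x,r)|\lesssim\frac{5^n\delta^{2\gamma}}{(1+|t|)^2}.$$

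Expand $\hat Q=\hat A(y-q_c)^2-2\hat B(y-q_c)+\hat D$, so that $\hat A=a(t)$. On the disc $|z-c|\le32\ell'$ we have $|t|\le nN^2/4$. By Lemma 1(i), the functions $\hat A$, $\ell^{-\gamma}\hat B$ and $\ell^{-2\gamma}\hat D$ are $O(8^N)$ there.

Replace $\hat A,\hat B,\hat D$ by $[\hat A]_N,[\hat B]_N,[\hat D]_N$, and call the result $Q_c=A_cy^2-2B_cy+D_c$. The degrees of $A_c,B_c,D_c$ are less than $N,2N,3N$. Since $a$ is even with nonnegative coefficients, $A_c\ge1$.

Put $\omega=2^{-N}u^{N+2\gamma}$. For $u\le16$, (5) gives $a(t)^{1/2}\lesssim A_c^{1/2}+\omega$. Applying (5) to all three coefficients, we obtain on $[0,1]\setminus\{c\}$

$$A_c\lesssim(8u)^N,\qquad|Z_c|\lesssim\frac{\delta^\gamma\min(A_c^{1/2},5^n)}{1+|t|}+\ell^\gamma\omega,\qquad|Q_c(x,r)|\lesssim\frac{5^n\delta^{2\gamma}}{(1+|t|)^2}+\ell^{2\gamma}\omega.\tag{7}$$

By (4), $\int\chi_c(\omega+\omega^2)\lesssim2^{-N}\ell$ and $\int\chi_cA_c^2\lesssim64^N\ell$.

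*Step 4: summation.* The form $Q=\sum_{\mathcal G\cup\mathcal S}\chi_bQ_b$ is admissible, because $32N/\ell+4N\le\alpha$. Put

$$\mathcal E(Q)=\sigma^2A+Z^2/A+\theta|Q(x,r)|.$$

As $G=Z^2/A-Q(x,r)$, we have $J_\theta(Q)\le2\int\mathcal E(Q)f$. By the Cauchy–Schwarz inequality, $\mathcal E(Q)\le\sum\chi_b\mathcal E(Q_b)$. Hence (6) and (7) give

$$J_\theta(Q)\lesssim\sigma^2+\sigma^264^N\ell+(1+\theta5^n)\delta^{2\gamma+1}+2^{-N}\ell^{2\gamma+1}.\tag{8}$$

Here $\theta5^n\lesssim1$ because $\theta\le e^{1-\Lambda}$. The last term is $O(\delta^{2\gamma+1})$ because $\ell\lesssim N^3\delta$. The second term is $O(\sigma^2e^{5\epsilon L}/\alpha)$, which is $O(\sigma^2)$ if $e^{5\epsilon L}\le\alpha$. Otherwise, since $\sigma\le e^{1-L}$, it is at most a constant times

$$e^{-L}\le\alpha^{-1/(5\epsilon)}\le\alpha^{-3(2\gamma+1)}\lesssim\delta^{2\gamma+1}.$$

This proves (i).

For (ii) take $\Lambda=1$, so that $n=N_0$, and replace each $Q_c$ by $(A_cy-B_c)^2$. The sum is then admissible and nonnegative. The new term has conditional expectation $\sigma^2A_c^2+Z_c^2$. By (6) and (7), $EQ$ obeys the bound (8) with $\theta=1$. $\square$

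### 3.2. Lower bound

The exponents $2$ and $3$ come from the identities $\cos^2(\pi/4)=1/2$ and $\cos^2(\pi/6)=3/4$, through the following growth estimate.

**Lemma 2.** *Let $\lambda\in\{1/2,1/3\}$, $\kappa=\cos^2(\pi\lambda/2)$ and $K,R\ge1$. Let $w\ge0$ be continuous on $|t|\le R$ and subharmonic inside, with $w(\bar t)=w(t)$. Put $M(s)=\max_{|t|=s}w$. Let finitely many functions $v_l\ge0$ be continuous on the closed upper half-disc and subharmonic inside, with $|w-\max_lv_l|\le K$. Suppose that for every $l$*

$$\tfrac12\big(v_l(s)+v_l(-s)\big)\le\kappa M(s)+K\log\big(2+\Phi(s)+1/s\big),\qquad0<s\le R,\tag{9}$$

*where $\Phi\ge0$ and $\int_0^R\Phi\le1$. Then, with $C$ depending only on $K$,*

$$M(s)\le C\big(1+M(R)(s/R)^\lambda\big),\qquad1\le s\le R .$$

**Proof.** Let $\mathcal Pv(y)=\frac2\pi\int_0^\infty\frac{y\,v(s)}{y^2+s^2}\,ds$. For $|p|<1$, $\mathcal P$ maps $s^p$ to $y^p/\cos(\pi p/2)$. Let $\varepsilon(s)$ be the last term of (9), extended by zero for $s>R$. Since $\varepsilon\le C(1+\Phi^{\lambda/2}+s^{-\lambda/2})$ and $\mathcal P\Phi(y)\le1/y$, Jensen's inequality gives $\mathcal P\varepsilon(y)\le C_0(1+y^{-\lambda/2})$.

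We use the maximum principle in the following form. Let $v$ be subharmonic in a half-disc and continuous on its closure, with $0\le v\le M'$. Then $v$ is at most the half-plane Poisson integral of the function equal to $v$ on the diameter and to $2M'$ on the rest of the line. This holds because the rest of the line has harmonic measure $1/2$ at points of the semicircle.

Put $\kappa'=\kappa/\cos^2(\pi\lambda/4)<1$ and

$$H(s)=4(M(R)+K)(s/R)^\lambda+\frac{C_0}{1-\kappa'}s^{-\lambda/2},\qquad\beta=\sup_{0<s\le R}\big(w(is)-H(s)\big)_+<\infty .$$

Apply the principle to $w$ in the right and left half-discs. In the right half-plane, the Poisson integral of $|s|^p$ is $\operatorname{Re}t^p/\cos(\pi p/2)\le|t|^p/\cos(\pi p/2)$. Therefore

$$M(s)\le\beta+\mathcal PH(s),\qquad0<s\le R.\tag{10}$$

Now apply the principle to each $v_l$ at the point $iy$. Use (9) and (10) on the diameter, and $\kappa\mathcal PH\ge H/2\ge2(M(R)+K)$ beyond it. This gives

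$$w(iy)\le K+\kappa\beta+\kappa\mathcal P^2H(y)+\mathcal P\varepsilon(y)\le K+C_0+\kappa\beta+H(y).$$

Hence $\beta\le(K+C_0)/(1-\kappa)$, and (10) completes the proof. $\square$

**Theorem 3.** *Assume* (A1)–(A3) *and $\alpha\ge\alpha_0$. For every $\theta\in[0,1]\cup\{\infty\}$,*

$$e_\alpha(\theta)\asymp\sigma+(\alpha L\Lambda)^{-\gamma-1/2}.$$

**Proof.** The upper bound follows from Theorems 1 and 2. Since $e_\alpha(\infty)\ge e_\alpha(1)$, we may assume $\theta\le1$. By Theorem 1(ii), $e_\alpha(\theta)\ge\sigma$. Put now $\delta=1/(\alpha L\Lambda)$. If the lower bound fails, there is a sequence of parameters $(\alpha,\sigma,\theta)$ with $\alpha\to\infty$, and of admissible forms, along which

$$J_\theta(Q)=o(\delta^{2\gamma+1}).\tag{11}$$

*Step 1: rescaling.* Fix $c\in\mathcal S$ with $\gamma_c=\gamma$. Choose $\eta>0$ such that $g,h_\pm$ are analytic and $h_+\ne e^{-i\pi\gamma}h_-$ on $|z-c|\le\eta$, and $f$ is bounded away from zero on $I=[c-\eta,c+\eta]\subset(0,1)$. With $z=c+\delta t$, regard

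$$\mathsf A=A,\qquad\mathsf B=\delta^{-\gamma}(B-Ag),\qquad\mathsf D=\delta^{-2\gamma}(D-2Bg+Ag^2)$$

as analytic functions of $t$ on $|t|\le\eta/\delta$. For $0\le\arg t\le\pi$ put $\rho_+=h_+t^\gamma$ and $\rho_-=e^{-i\pi\gamma}h_-t^\gamma$. Then

$$|\rho_\pm|\lesssim|t|^\gamma\asymp|\rho_+-\rho_-|.\tag{12}$$

On the real axis, $\rho=\delta^{-\gamma}(r-g)$ equals $\rho_+$ for $t>0$ and $\rho_-$ for $t<0$. By (11),

$$\phi=\frac{(\mathsf A\rho-\mathsf B)^2}{\mathsf A}+\theta\Big|\mathsf D-\frac{\mathsf B^2}{\mathsf A}\Big|\qquad\text{satisfies}\qquad\int_{-\eta/\delta}^{\eta/\delta}\phi\,dt\to0.\tag{13}$$

*Step 2: two growth estimates.* Put

$$W_3=1+|\mathsf A||t|^\gamma+|\mathsf B|,\qquad W_2=1+\theta\big(|\mathsf A||t|^{2\gamma}+|\mathsf B||t|^\gamma+|\mathsf D|\big).$$

A sum of functions with subharmonic logarithms has a subharmonic logarithm, so $\log W_\nu$ is subharmonic. Let $M_\nu(s)=\max_{|t|=s}\log W_\nu$. We claim that, far enough along the sequence,

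$$M_\nu(s)\le C\big(1+M_\nu(R)(s/R)^{1/\nu}\big),\qquad1\le s\le R\le\eta/\delta,\quad\nu=2,3.\tag{14}$$

We verify the hypotheses of Lemma 2 with $\Phi(s)=\phi(s)+\phi(-s)$.

For $\nu=3$ take $v_\pm=\log(1+|\mathsf A\rho_\pm-\mathsf B|)$. By (12), $\max v_\pm=\log W_3+O(1)$. At $t=\pm s$,

$$|\mathsf A\rho_\pm-\mathsf B|^2\le\phi\,\mathsf A\le\phi\, s^{-\gamma}W_3 .$$

Up to the error allowed in (9), each of $v_\pm$ is thus at most $M_3(s)/2$ on one half-axis and at most $M_3(s)$ on the other. So (9) holds with $\kappa=3/4$.

For $\nu=2$ put

$$Q_\pm=\mathsf A\rho_\pm^2-2\mathsf B\rho_\pm+\mathsf D,\qquad Q_0=\mathsf A\rho_+\rho_--\mathsf B(\rho_++\rho_-)+\mathsf D,\qquad\Delta=Q_+Q_--Q_0^2 .$$

Direct calculation gives $\Delta=(\rho_+-\rho_-)^2(\mathsf{AD}-\mathsf B^2)$ and

$$\mathsf A(\rho_+-\rho_-)^2=Q_++Q_--2Q_0,\qquad(\rho_+-\rho_-)(\mathsf A\rho_+-\mathsf B)=Q_+-Q_0 .$$

Together with (12), these show that $W_2\asymp1+\theta(|Q_+|+|Q_-|+|\Delta|^{1/2})$. Take

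$$v_\pm=\log(1+\theta|Q_\pm|),\qquad v_0=\tfrac12\log(1+\theta^2|\Delta|).$$

We have $\theta|Q_\pm|\le\phi$ at $t=\pm s$, and $\theta^2|\Delta|\lesssim\phi W_2$ on both half-axes. So (9) holds with $\kappa=1/2$ for all three functions, and (14) is proved.

*Step 3: an initial bound.* We show that

$$\log\alpha\lesssim L,\qquad\int_IA\le e^{CL}.\tag{15}$$

If $L<\alpha$, then $\sigma=e^{1-L}$, and (11) gives $\sigma^2\int_IA\lesssim1/\alpha$. As $A\ge1$, both claims follow.

If $L=\alpha$, put $S(\tau)=\log\max_{|z-c|=\tau}(|A|+|B|)$. For fixed $\tau\in(0,\eta]$ we have $M_3(\tau/\delta)=S(\tau)+O(\log\alpha)$. The degree bound gives $S(\eta)\le S(\tau)+\alpha\log(\eta/\tau)+\log2$. Fix $\tau$ so small that $C(\tau/\eta)^{1/3}\le1/2$ in (14). Then

$$M_3(\eta/\delta)\le M_3(\tau/\delta)+O(\alpha)\le\tfrac12M_3(\eta/\delta)+O(\alpha).$$

Thus $S(\eta)\lesssim\alpha$, and (15) holds again.

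By (11) and (15), $\int_IB^2/A\le e^{CL}$. Hence $A$, $B$ and $\theta D$ have $L_1(I)$-norms at most $e^{CL}$. For a polynomial $p$ of degree at most $\alpha$, the Nikolskii and Bernstein inequalities [12, Ch. 4] give

$$|p(z)|\lesssim\alpha^2e^{\alpha|z-c|/\eta}\|p\|_{L_1(I)}.$$

Apply this on $|z-c|\le\eta L/\alpha$. As $\log(1/\delta)\le3\log\alpha\lesssim L$, we obtain

$$M_2(R_1)+M_3(R_1)\lesssim L,\qquad R_1=\eta L^2\Lambda .\tag{16}$$

*Step 4: descent to the scale $\delta$.* Put $R_2=\max(2,\eta\Lambda^3)$. By (15), $L\to\infty$, so eventually $R_2\le R_1$. We claim that $M_3(R_2)\lesssim\Lambda$. If $\Lambda=L$, this follows from (16). Otherwise $\theta=e^{1-\Lambda}$. Since $\theta W_3\le W_2$ for $|t|\ge1$, (14) with $\nu=2$ gives

$$M_3(R_2)\le\Lambda+M_2(R_2)\lesssim\Lambda+L(R_2/R_1)^{1/2}\lesssim\Lambda .$$

Now (14) with $\nu=3$ gives $M_3(2)\lesssim1+\Lambda R_2^{-1/3}\lesssim1$.

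Thus $\mathsf A$ and $\mathsf B$ are uniformly bounded on $|t|\le2$. Along a subsequence they converge locally uniformly in $|t|<2$ to analytic functions $\mathsf A_\infty,\mathsf B_\infty$, with $\mathsf A_\infty\ge1$ on $[-1,1]$. By (13),

$$\mathsf B_\infty/\mathsf A_\infty=h_+(c)t_+^\gamma+h_-(c)(-t)_+^\gamma\qquad\text{a.e. on }[-1,1].$$

The left side is analytic at $0$. Continuing it from $t>0$ to $t<0$ through the upper half-plane gives $h_-(c)=e^{i\pi\gamma}h_+(c)$, contrary to (A1). $\square$

**Corollary 1.** *If $Y=r(X)$ and* (A1), (A2) *hold, then, as $\alpha\to\infty$,*

(i) $e_\alpha(0)\asymp\alpha^{-3(\gamma+1/2)}$;

(ii) $e_\alpha(\theta)\asymp\alpha^{-2(\gamma+1/2)}$ *for $\theta=\infty$, and for each fixed $\theta\in(0,1]$ with constants depending also on $\theta$.*

**Proof.** Here $L=\alpha$. In (i) we have $\Lambda=\alpha$, and in (ii) $\Lambda$ is bounded. $\square$

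### 3.3. Comparison with linear approximants

**Example 1.** Let $X\sim U(0,1)$ and $Y=r(X)=1_{\{X>1/2\}}$.

The approximant $r_{\alpha,1}(x)$ of [1] is the probability that a $\mathrm{Beta}(\lfloor\alpha x\rfloor+1,\alpha-\lfloor\alpha x\rfloor+1)$ variable exceeds $1/2$. By Chebyshev's inequality and the central limit theorem, its $L_2$-error has order $\alpha^{-1/4}$.

Next suppose that only $f$, the row $k=1$ and the number $EY^2$ are given. The least squares polynomial $B$ has squared error at most $v=E(Y-B(X))^2$ for every compatible distribution. The distribution with regression function $B$ and conditional variance $v$ is compatible. By the first argument in the proof of Theorem 1(ii), no approximant does better. The orthonormal Legendre coefficients of $r$ have exact order $1/j$ for odd $j$ and vanish for even $j>0$, so $v\asymp1/\alpha$.

**Table 1.** Exact orders of the $L_2$-error in Example 1.

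| Information used | Approximant | Order |
|---|---|---|
| $f$ and the row $k=1$ | $r_{\alpha,1}$ of [1] | $\alpha^{-1/4}$ |
| $f$, the row $k=1$ and $EY^2$ | optimal | $\alpha^{-1/2}$ |
| the rows $k=0,1,2$ | optimal | $\alpha^{-1}$ |
| $f$ and the rows $k=1,2$ | optimal | $\alpha^{-3/2}$ |

In particular, suppose that $\tilde r\in L_2(0,1)$ satisfies $\int x^j\tilde r=\int x^j\tilde r^2=\int_{1/2}^1x^j$ for $j\le\alpha$. Then $\|\tilde r-r\|_2=O(\alpha^{-3/2})$, and the exponent cannot be improved.

**Remark 2.** In Models 1 and 2 the approximant $B/A$ is obtained by minimizing $J_\theta$. In Model 3 it suffices to minimize $EQ$ over admissible $Q\ge0$ to within a factor of two. Neither problem involves $\mathcal S$, $\gamma$ or $\sigma$. The value attained is a guaranteed bound on the squared error. It can therefore be used to choose $\alpha$ without estimating derivatives of $r$, a question considered in [1, Remark 2].

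**Remark 3.** The full gain requires very little noise. By Theorem 3, if $\sigma$ decreases only like a power of $\alpha$, then the scale $1/(\alpha L\Lambda)$ improves on $1/\alpha$ by a factor of order at most $\log^2\alpha$. Errors in the moments themselves, including sampling errors, are not treated here.

## 4. Conclusion

The moments $E(Y^2X^j)$ contain information about the regression function as well as about the conditional variance. Under (A1) and (A2), for a noise-free response, they improve the resolution of a singularity to $\alpha^{-2}$ when the density of $X$ is unknown and to $\alpha^{-3}$ when it is known. Rational approximants defined by convex problems attain the corresponding errors, and no approximant can guarantee a better order over all distributions with the same data. Theorem 3 gives the transition between these cases and the effect of noise. The asymptotic constants, singularities at the endpoints and multivariate predictors remain to be studied.
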